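# A sharp threshold for strong equivalence of projected 1-Wasserstein metrics on arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Guo asserted that the max-sliced Wasserstein metric $\overline{\mathcal W}_1$ is strongly equivalent to $\mathcal W_1$, while the sliced metric is not. The first assertion is now known to fail on $\mathbb R^d$, $d\ge2$. We ask what survives for measures carried by a fixed simple rectifiable arc. Let $\Lambda$ be the upper limit of $\sqrt{1-(\mathrm{chord}/r)^2}\,\log\log(1/r)$ over subarcs of length $r\to0$. If $\Lambda<\pi$, both projected metrics are strongly equivalent to $\mathcal W_1$, with a constant depending on the arc. The value $\pi$ is sharp: we construct two planar arcs with $\Lambda=\pi$, each almost isometric to a segment. On the first, neither projected metric is strongly equivalent to $\mathcal W_1$. On the second, the max-sliced metric is and the sliced metric is not.

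**Keywords:** optimal transport, sliced Wasserstein metric, max-sliced Wasserstein metric, chord-arc curve, John–Nirenberg inequality

## 1. Introduction

The Wasserstein distance of order one between probability measures $\mu$ and $\nu$ on $\mathbb R^d$ is
$$\mathcal W_1(\mu,\nu):=\inf\big\{\mathbb E|X-Y|:\ X\sim\mu,\ Y\sim\nu\big\}.$$
It is explicit on the line and costly to compute in higher dimension. One therefore often compares the one-dimensional projections of $\mu$ and $\nu$ instead. Averaging over the direction gives the sliced metric $\mathcal{SW}_1$ [13], and maximizing gives the max-sliced metric $\overline{\mathcal W}_1$ [5].

Bayraktar and Guo [2] showed that the three metrics define the same topology. They also asserted a dichotomy for $d\ge2$: the metric $\mathcal W_1$ is bounded by a multiple of $\overline{\mathcal W}_1$, but by no multiple of $\mathcal{SW}_1$. The second half is correct, but the first is not, see [9], [11]. On a ball only Hölder comparisons hold. The optimal exponent is $1/d$ for $\mathcal{SW}_1$ [4] and $2/(d+2)$ for $\overline{\mathcal W}_1$ [3], [11], and Zighem [18] has found the exponents for all orders. Linear comparisons are known in some situations where one of the measures is discrete [6], [11], [12].

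Here we fix a simple arc and consider all probability measures on it. If the arc is bi-Lipschitz to a segment, then $\mathcal W_1$ is comparable to the one-dimensional Wasserstein distance, and the known obstructions do not apply. Empirical measures converge at the parametric rate, so the sampling argument of [2] gives nothing, and the extremal pairs of [4], [11], [18] occupy sets of full dimension. Nevertheless, strong equivalence can fail on such an arc, even when the ratio of chord to length tends uniformly to $1$ at small scales.

We determine the critical rate. Suppose that all sufficiently short subarcs satisfy
$$\Big(\frac{\text{chord}}{\text{length}}\Big)^2\ \ge\ 1-\Big(\frac{A}{\log\log(1/\text{length})}\Big)^2 .$$
If $A<\pi$, both projected metrics are strongly equivalent to $\mathcal W_1$ on the arc, in every dimension. If $A>\pi$, both may fail to be.

At this same threshold the dichotomy of [2] does occur. We find a planar arc on which the two coordinate marginals control $\mathcal W_1$, while the average over all directions does not. To our knowledge, no support separating the two projected metrics in this way was known. In the plane we can even prescribe any proper closed symmetric set as the set of useful directions.

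The proofs build on several earlier ideas. For the positive result, we construct an inverse of the slicing operator, up to a weakly compact error, from the points near which the arc looks like a graph. The use of the John–Nirenberg inequality to show that most points of a flat curve are of this kind is classical, see Semmes [15]. To reach the constant $\pi$ we iterate the sharp form of that inequality, due to Slavin and Vasyunin [16].

The counterexamples are Venetian blinds in the sense of Besicovitch. Their closest relatives are Falconer's sets with prescribed projections [8] and Hrycak's uniformly rectifiable sets with small projections, described in [1]. We keep the mean oscillation of the tangent small by interleaving many small copies, in the spirit of Stolyarov and Zatitskiy [17]. The last step is a deterministic form of the square-root cancellation used in [2].

Section 2 introduces the notation and states the results, and Section 3 proves them. An elementary lemma is proved in the Appendix.

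## 2. Main Results

### 2.1. Preliminaries on the Projected Metrics

Throughout, $d\ge2$ and $\sigma$ is the uniform probability measure on $\mathbb S^{d-1}$. For a compact set $K\subset\mathbb R^d$, let $\mathcal P(K)$ be the set of probability measures on $K$. Write $\mu_v$ for the image of $\mu$ under $x\mapsto v\cdot x$, and set
$$\mathcal{SW}_1(\mu,\nu):=\int\mathcal W_1(\mu_v,\nu_v)\,\sigma(dv),\qquad \overline{\mathcal W}_1(\mu,\nu):=\sup_{v\in\mathbb S^{d-1}}\mathcal W_1(\mu_v,\nu_v).$$
One always has $\mathcal{SW}_1\le\overline{\mathcal W}_1\le\mathcal W_1$. A projected metric $\mathcal D$ is *strongly equivalent to $\mathcal W_1$ on $K$* if $\mathcal W_1\le C\mathcal D$ on $\mathcal P(K)\times\mathcal P(K)$ for some finite $C$.

### 2.2. Measures on an Arc

An *arc* is an injective unit-speed path $\gamma:[0,1]\to\mathbb R^d$. Fixing the length at $1$ is only a normalization. Let $\Gamma$ be its image and $\tau$ a Borel version of $\gamma'$. For an interval $I=[s,t]$, the mean of $\tau$ over $I$ is $\tau_I=(\gamma(t)-\gamma(s))/(t-s)$. Define
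$$\omega(I):=\sqrt{1-|\tau_I|^2}=\Big(\frac1{|I|}\int_I|\tau-\tau_I|^2\Big)^{1/2},\qquad \Lambda(\gamma):=\limsup_{|I|\to0}\ \omega(I)\log\log\frac1{|I|}.$$
Put $c_\gamma:=\inf_I|\tau_I|$, so that $\gamma$ is bi-Lipschitz exactly when $c_\gamma>0$. By injectivity and compactness, this holds if $\omega(I)\to0$ as $|I|\to0$. In particular it holds if $\Lambda(\gamma)<\infty$ or if $\gamma$ is $C^1$.

The area formula states that, for measurable $g\ge0$,
$$\int_{\mathbb R}\ \sum_{t:\,v\cdot\gamma(t)=y}g(t)\,dy=\int_0^1g(t)\,|v\cdot\tau(t)|\,dt.\tag{2.1}$$
Hence, for $h\in L^1[0,1]$, the sum
$$R_vh(y):=\sum_{t:\,v\cdot\gamma(t)=y}\operatorname{sgn}(v\cdot\tau(t))\,h(t)$$
converges absolutely for almost every $y$, and $\|R_vh\|_1\le\int|h|\,|v\cdot\tau|$. We define the *flow* of a pair $\mu,\nu\in\mathcal P(\Gamma)$ to be $h(t):=(\mu-\nu)[\gamma((t,1])]$.

**Lemma 2.1.** *Assume $c_\gamma>0$.*

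(i) *If $h$ is the flow of $(\mu,\nu)$, then $c_\gamma\|h\|_1\le\mathcal W_1(\mu,\nu)\le\|h\|_1$ and $\mathcal W_1(\mu_v,\nu_v)=\|R_vh\|_1$.*

(ii) *If $h\neq0$ is Lipschitz and $h(0)=h(1)=0$, then $2h/\|h'\|_1$ is the flow of a pair carried by $\gamma(\operatorname{supp}h)$.*

(iii) *If $h\in L^1[0,1]$ and $\|R_vh\|_1=0$ for almost every $v$, then $h=0$.*

### 2.3. Main Results

**Theorem 2.1.** *Let $d\ge2$.*

(i) *If $\Lambda(\gamma)<\pi$, or if $\gamma$ is $C^1$, then $\mathcal{SW}_1$ and $\overline{\mathcal W}_1$ are both strongly equivalent to $\mathcal W_1$ on $\Gamma$.*

(ii) *There is a planar arc with $\Lambda(\gamma)=\pi$ on which neither of them is strongly equivalent to $\mathcal W_1$.*

(iii) *There is a planar arc with $\Lambda(\gamma)=\pi$ on which $\overline{\mathcal W}_1$ is strongly equivalent to $\mathcal W_1$ and $\mathcal{SW}_1$ is not. On this arc,*
$$\mathcal W_1(\mu,\nu)\le C\big(\mathcal W_1(\mu_{e_1},\nu_{e_1})+\mathcal W_1(\mu_{e_2},\nu_{e_2})\big)\quad\text{for all }\mu,\nu\in\mathcal P(\Gamma).$$

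*For any $\varepsilon\in(0,1)$, the arcs in* (ii) *and* (iii) *can be taken $C^1$ on $(0,1]$ with $c_\gamma\ge1-\varepsilon$.*

Parts (ii) and (iii) are special cases of the following result.

**Theorem 2.2.** *Let $d=2$, and let $F\subsetneq\mathbb S^1$ be closed and symmetric, possibly empty. Fix $u\in\mathbb S^1\setminus F$ and $\varepsilon\in(0,1)$. There is an arc $\gamma$, of class $C^1$ on $(0,1]$, with $c_\gamma\ge1-\varepsilon$ and $\Lambda(\gamma)\le\pi(1+\sigma(F))$, that has the following properties.*

(i) *There are a neighbourhood $\mathcal O$ of $u$ and a constant $C$ such that, for all $w\in\mathcal O$, $v\in F$ and $\mu,\nu\in\mathcal P(\Gamma)$,*
$$\mathcal W_1(\mu,\nu)\le C\big(\mathcal W_1(\mu_w,\nu_w)+\mathcal W_1(\mu_v,\nu_v)\big).$$

(ii) *There are pairs $\mu^m\ne\nu^m$ in $\mathcal P(\Gamma)$ such that $\mathcal W_1(\mu^m_v,\nu^m_v)/\mathcal W_1(\mu^m,\nu^m)\to0$ as $m\to\infty$, uniformly for $v$ in compact subsets of $\mathbb S^1\setminus F$.*

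This also decides when one way of weighting the directions is at least as good as another. For a probability measure $\lambda$ on $\mathbb S^1$, let $\mathcal{SW}^\lambda_1(\mu,\nu):=\int\mathcal W_1(\mu_v,\nu_v)\lambda(dv)$.

**Corollary 2.1.** *Let $\lambda,\lambda'$ be symmetric probability measures on $\mathbb S^1$, with $\lambda$ of full support. The following are equivalent.*

(a) *$\lambda$ is absolutely continuous with respect to $\lambda'$.*

(b) *On every compact $K\subset\mathbb R^2$ where $\mathcal{SW}_1^\lambda$ is strongly equivalent to $\mathcal W_1$, so is $\mathcal{SW}_1^{\lambda'}$.*

**Remark 2.1.** The constant in Theorem 2.1 (i) depends on the arc and comes from a compactness argument. The condition $\Lambda<\pi$ is the best sufficient condition in terms of $\Lambda$, but it is not necessary. For example, a simple polygonal arc with a corner has $\Lambda=\infty$ and is covered by Proposition 3.2 below.

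## 3. Proof of the Main Results

### 3.1. Proof of Theorem 2.1 (i)

Fix $a\in(0,1)$. For $r>0$, let $G_r$ be the set of $s\in[0,1]$ for which some $w\in\mathbb S^{d-1}$ satisfies
$$w\cdot\frac{\gamma(t)-\gamma(s)}{t-s}\ge a\quad\text{for all }t\in[0,1]\text{ with }0<|t-s|\le r.\tag{3.1}$$
The set $G_r$ is closed. Put $B_r:=[0,1]\setminus G_r$ and $b(r):=\sup_t|B_r\cap[t-r,t+r]|/r$. The proof goes through the condition
$$\sum_{j\ge1}b(2^{-j})<\infty\quad\text{for some choice of }a.\tag{3.2}$$

We use three known results.

* **Sharp John–Nirenberg inequality** [16, Theorem 1c]. Let $0<\kappa<1$. If a real function $f$ has mean zero on an interval $Q$, and variance at most $\kappa^2$ on every subinterval, then $\int_Qe^f\le|Q|e^{-\kappa}/(1-\kappa)$.
* **Spherical Crofton formula** [14]. For a locally Lipschitz path $c$ in $\mathbb S^{d-1}$ and Borel $g\ge0$, one has $\int\sum_{t:\,v\cdot c(t)=0}g(t)\,\sigma(dv)=\frac1\pi\int g|c'|\,dt$.
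* **Dunford–Pettis theorem** [7, Section VI.8]. The square of a weakly compact operator on $L^1[0,1]$ is compact.

**Proposition 3.1.** *If $\Lambda(\gamma)<\pi$, then* (3.2) *holds.*

*Proof.* Fix $A\in(\Lambda(\gamma),\pi)$. Choose an odd integer $N=2n+1$ and $\kappa\in(0,1)$ such that
$$q:=\frac{\kappa^3N\sin\rho}{A}>1,\qquad\text{where }\rho:=\frac\pi{N+2}.$$
This is possible because $N\sin\rho\to\pi$ as $N\to\infty$. Fix a finite set $\mathcal N\subset\mathbb S^{d-1}$ with $\max_{w\in\mathcal N}w\cdot z\ge\kappa|z|$ for all $z\in\mathbb R^d$. Constants $C$ below depend only on these choices.

Let $r=2^{-j}$ with $j$ large, and put $\omega:=A/\log\log(1/(2r))$. Every interval with $|I|\le2r$ has $\omega(I)\le\omega$ and $|\tau_I|\ge\sqrt{1-\omega^2}\ge\kappa$. By the Cauchy–Schwarz inequality,
$$|\tau_J-\tau_I|\le2\omega\quad\text{if }J\subset I,\ \ |J|\ge|I|/4,\ \ |I|\le2r.\tag{3.3}$$

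*Step 1: turning by $\rho$ is rare.* Let $Q$ be a dyadic interval with $|Q|\le r$. Its *successors* are the maximal dyadic intervals $J\subset Q$ with $\angle(\tau_J,\tau_Q)\ge\rho$. Each successor satisfies $|\tau_J-\tau_Q|\ge\kappa\sin\rho$. Hence one of the functions
$$f_w:=\kappa\,w\cdot(\tau-\tau_Q)/\omega,\qquad w\in\mathcal N,$$
has mean at least $\kappa^3\sin\rho/\omega$ on $J$. Jensen's inequality gives
$$|J|\,e^{\kappa^3\sin\rho/\omega}\le\sum_{w\in\mathcal N}\int_Je^{f_w}.$$
Each $f_w$ satisfies the hypotheses of the sharp John–Nirenberg inequality on $Q$. Summing over $J$, we find that the successors of $Q$ have total length at most $Ce^{-\kappa^3\sin\rho/\omega}|Q|$.

Now start from a dyadic interval $Q_0$ of length $r$ and take successors $N$ times. The intervals of the $N$-th generation have total length at most
$$Ce^{-N\kappa^3\sin\rho/\omega}\,r=C\big(\log(1/(2r))\big)^{-q}r\le Cj^{-q}r.\tag{3.4}$$

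*Step 2: the remaining points lie in $G_r$.* Let $s\in Q_0$ be a point that is not a dyadic rational and lies in no interval of the $N$-th generation. Let $Q_0\supset Q_1\supset\dots\supset Q_k$ be the full chain of successors containing $s$, so that $k\le2n$. By maximality and (3.3),
$$\angle(\tau_{Q_i},\tau_{Q_{i+1}})\le\rho+C\omega.$$
If $J$ is dyadic with $s\in J\subset Q_0$, and $Q_i$ is the last member of the chain containing $J$, then $\angle(\tau_J,\tau_{Q_i})<\rho$. Let $w$ be the unit vector along $\tau_{Q_{\min(k,n)}}$. For all such $J$,
$$\angle(w,\tau_J)\le(n+1)\rho+C\omega=\frac\pi2-\frac\rho2+C\omega.$$

Let $I$ be any interval with endpoint $s$ and $|I|\le r$. Choose $J$ as above with $|I|\le|J|<2|I|$. Two applications of (3.3) inside $I\cup J$ give $|\tau_I-\tau_J|\le4\omega$. Therefore $w\cdot\tau_I\ge\sin(\rho/2)-C\omega$.

For large $j$ this shows that $s\in G_r$, with $a=\frac12\sin(\rho/2)$. By (3.4), $b(2^{-j})\le Cj^{-q}$, which is summable. ∎

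**Proposition 3.2.** *If $c_\gamma>0$ and* (3.2) *holds, then there is a constant $C$ such that*
$$\|h\|_1\le C\int\|R_vh\|_1\,\sigma(dv)\quad\text{for all }h\in L^1[0,1].$$

*Proof.* Write $t\sim_vs$ if $t\ne s$ and $v\cdot\gamma(t)=v\cdot\gamma(s)$. The path $t\mapsto(\gamma(t)-\gamma(s))/|\gamma(t)-\gamma(s)|$ has speed at most $1/(c_\gamma|t-s|)$. With $C_0:=1/(\pi c_\gamma)$, Crofton's formula gives
$$\int\sum_{t\sim_vs}g(t)\,\sigma(dv)\le C_0\int_0^1\frac{g(t)}{|t-s|}\,dt\qquad(g\ge0).\tag{3.5}$$

*Step 1: choice of directions.* Let $c_0$ be the $\sigma$-measure of a cap $\{v:|v-w|\le a/2\}$. Choose $r_0=2^{-j_0}$ so small that $2C_0\sum_{j\ge j_0}b(2^{-j})\le c_0/4$. Let $r(s)$ be the largest $2^{-j}\le r_0$ with $s\in G_{2^{-j}}$, or $0$ if there is none. Since $|B_{2^{-j}}|\le b(2^{-j})\to0$, we have $r(s)>0$ almost everywhere. Put
$$\Psi(s,t):=\frac{\mathbf 1_{\{r(s)<|t-s|\le r_0\}}}{|t-s|}.$$
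If $\Psi(s,t)>0$ and $2^{-j-1}<|t-s|\le2^{-j}$, then $j\ge j_0$ and $s\in B_{2^{-j}}$. Hence
$$C_0\int_0^1\Psi(s,t)\,ds\le c_0/4\quad\text{for every }t.\tag{3.6}$$

If $r(s)>0$, let $V(s)$ be the set of unit vectors satisfying (3.1) with $a/2$ and $r(s)$ in place of $a$ and $r$. It contains a cap of measure $c_0$. If $r(s)=0$, let $V(s)=\emptyset$. Observe that
$$v\in V(s)\ \text{ and }\ t\sim_vs\quad\Longrightarrow\quad|t-s|>r(s).\tag{3.7}$$
Let $U(s)$ be the set of $v\in V(s)$ for which there is no $t\sim_vs$ with $\Psi(t,s)>0$. Note the order of the arguments here. These conditions involve only projections of Borel sets, so they are measurable in $(s,v)$. By (3.5) and (3.6),
$$\zeta(s):=\sigma(U(s))\ge3c_0/4\quad\text{for almost every }s.$$

*Step 2: an approximate inverse.* Define
$$Sh(s):=\int_{U(s)}R_vh\big(v\cdot\gamma(s)\big)\,\sigma(dv).$$
Suppose that $v\in U(s)\cap U(t)$ and $t\sim_vs$. Then $|t-s|>r(t)$ by (3.7), while $\Psi(t,s)=0$. So $|t-s|>r_0$. For given $v$ and $y$, there are thus at most $1+1/r_0$ points $s$ with $v\in U(s)$ and $v\cdot\gamma(s)=y$. Moreover, for almost every $s$, we have $v\cdot\tau(s)\ge a/2$ for all $v\in V(s)$. Fubini's theorem and (2.1) yield
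$$\|Sh\|_1\le\frac2a\Big(1+\frac1{r_0}\Big)\int\|R_vh\|_1\,\sigma(dv).\tag{3.8}$$

Split the sum defining $R_vh(v\cdot\gamma(s))$ into the term $t=s$, the terms with $0<|t-s|\le r_0$, and the rest. This gives $Sh=\zeta h+K_1h+K_2h$ with linear operators $K_1,K_2$. By (3.5) and (3.7), the sums and integrals converge absolutely for almost every $s$, and
$$|K_1h(s)|\le C_0\int_0^1\Psi(s,t)|h(t)|\,dt,\qquad|K_2h(s)|\le\frac{C_0}{r_0}\|h\|_1.$$
By (3.6), $K_1$ has norm at most $c_0/4$ on $L^1$, so $\zeta+K_1$ is invertible. The operator $K_2$ maps $L^1$ boundedly into $L^\infty$, so it is weakly compact on $L^1$. Hence $T:=(\zeta+K_1)^{-1}K_2$ has a compact square.

*Step 3: conclusion.* Suppose that $\|h_i\|_1=1$ and $\int\|R_vh_i\|_1\,\sigma(dv)\to0$. By (3.8), $h_i+Th_i\to0$, and therefore $h_i-T^2h_i\to0$. A subsequence of $(h_i)$ then converges in $L^1$ to some $h$ of norm one with $\int\|R_vh\|_1\,\sigma(dv)=0$. This contradicts Lemma 2.1 (iii). ∎

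*Proof of Theorem 2.1* (i). In both cases $c_\gamma>0$. If $\Lambda(\gamma)<\pi$, then (3.2) holds by Proposition 3.1. If $\gamma$ is $C^1$, then $B_r$ is empty for $a=1/2$ and small $r$. Proposition 3.2 and Lemma 2.1 (i) now give $\mathcal W_1\le C\,\mathcal{SW}_1\le C\,\overline{\mathcal W}_1$. ∎

### 3.2. Proof of Theorem 2.2

Identify $\mathbb R^2$ with $\mathbb C$ and put $v_\theta:=ie^{i\theta}$, so that $v_\theta\cdot e^{ix}=\sin(x-\theta)$. The set $\Theta:=\{\theta\in\mathbb R:v_\theta\in F\}$ is closed and $\pi$-periodic. Distances to the empty set are infinite. After a rotation we may assume that, for some $\alpha\in(0,1/2)$,
$$u=v_{\pi-2\alpha},\qquad\Theta\cap[\pi-5\alpha,\pi+\alpha]=\emptyset.\tag{3.9}$$
Fix an integer $m_0$ with $2/m_0<\min(\varepsilon,\sin\alpha)$.

The arc will be straight outside a sequence of tiny blocks $J_m$, $m\ge m_0$. Within each block, the tangent makes a half turn as one passes to smaller and smaller scales. The parameters of the $m$-th block are
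$$A_m:=\pi+\big|\{x\in[0,\pi]:\operatorname{dist}(x,\Theta)\le5/m\}\big|,$$
$$n:=\lceil m^2e^{mA_m}\rceil,\qquad\beta:=\pi/n,\qquad\eta:=m\beta.$$
We mostly suppress the dependence on $m$. Note that $A_m\to\pi(1+\sigma(F))$ and $1/n\le\beta\le\eta\le1/(4m)$. For $0\le k<n$, set
$$L_k:=\begin{cases}n&\text{if }\operatorname{dist}(k\beta,\Theta)\ge4/m,\\1&\text{otherwise.}\end{cases}$$

Start with $E_0=J_m:=[2^{-m},2^{-m}+n^{-mn}]$. Suppose that $E_k$ is a disjoint union of closed intervals of length $\ell_k$. Cut each of them into $L_k$ closed *children* of length $\ell_{k+1}$, alternating with $L_k+1$ *gaps* of length $\eta\ell_{k+1}$. There is thus a gap at each end, and
$$\ell_k=\big(L_k+(L_k+1)\eta\big)\ell_{k+1}\le2n\,\ell_{k+1}.\tag{3.10}$$
Let $E_{k+1}$ be the union of the children. Stop at $E_n$, and put $E_k=\emptyset$ for $k>n$.

With $\delta:=\eta\ell_n/2$, define
$$D:=\sum_{k=1}^n\mathbf 1_{E_k},\qquad\phi_m(t):=\beta\sum_{k=1}^n\Big(1-\frac{\operatorname{dist}(t,E_k)}\delta\Big)_+.$$
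Every gap has length at least $2\delta$. Hence the open $\delta$-neighbourhoods of the components of $E_{k+1}$ are disjoint, and each lies in its parent. It follows that
$$\phi_m(t)=k\beta+\beta\Big(1-\frac{\operatorname{dist}(t,E_{k+1})}\delta\Big)_+\quad\text{where }D(t)=k.\tag{3.11}$$
The function $\phi_m$ takes values in $[0,\pi]$ and is $(\pi/\delta)$-Lipschitz. It equals $\pi$ on $E_n$ and vanishes outside the interior of $J_m$.

**Lemma 3.1.** *On every compact interval $I$, the standard deviation of $\phi_m$ and the mean of $\phi_m-\min_I\phi_m$ are both at most $1/m+2\beta$, and hence at most $2/m$.*

*Proof.* Let $k=\min_ID$ and $j\ge k+1$. Then $I\not\subset E_j$, so $I$ meets each component of $E_j$ in an initial or final segment, if at all. Reading such a segment from that end of the component, each child met is preceded by a whole gap. Thus
$$|I\cap E_{j+1}|\le|I\cap E_j|/(1+\eta).$$
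Regard $X:=(D-k-1)_+$ as a random variable under the uniform law on $I$. We have shown that $\mathbb P(X\ge i+1)\le\mathbb P(X\ge i)/(1+\eta)$ for all integers $i\ge0$. In particular $\mathbb EX\le1/\eta$.

Let $X'$ be an independent copy of $X$. Given $X'$ and the event $X>X'$, the difference $X-X'$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with mean $1+1/\eta$. The second moment of that variable is at most $2(1+1/\eta)^2$. Since $\mathbb P(X>X')\le1/2$,
$$\operatorname{Var}X=\mathbb E(X-X')_+^2\le(1+1/\eta)^2.$$
By (3.11), the remainder $\phi_m-k\beta-\beta X$ takes values in $[0,2\beta]$ on $I$, so its standard deviation is at most $\beta$. Both claims follow, because $\beta/\eta=1/m$ and $\min_I\phi_m\ge k\beta$. ∎

Now put
$$\phi:=\sum_{m\ge m_0}\phi_m,\qquad\tau:=e^{i\phi},\qquad\gamma(t):=\int_0^t\tau(s)\,ds.$$
The blocks are disjoint and accumulate only at $0$, so $\gamma$ is $C^1$ on $(0,1]$.

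**Proposition 3.3.** *For every compact interval $I\subset[0,1]$,*
$$\big|\tau_I-e^{i\min_I\phi}\big|\le\begin{cases}2/m&\text{if }I\subset J_m,\\2/m_0&\text{in all cases.}\end{cases}\tag{3.12}$$
*Moreover, $\gamma$ is an arc with $c_\gamma\ge1-2/m_0$ and $\Lambda(\gamma)\le\pi(1+\sigma(F))$.*

*Proof.* The left side of (3.12) is at most the mean of $\phi-\min_I\phi$ over $I$. The first bound is therefore given by Lemma 3.1. If $I$ lies in no block, then $\min_I\phi=0$, and each nonempty $I\cap J_m$ contains an endpoint of $J_m$. The mean of $\phi$ over $I\cap J_m$ is then at most $2/m$. This proves (3.12), which implies injectivity and the bound on $c_\gamma$.

To bound $\Lambda$, note that $\omega(I)$ is at most the standard deviation of $\phi$ on $I$. It vanishes if $I$ meets no block. Three cases remain.

* Suppose $I$ meets several blocks, and let $m$ be the least index among them. Then $|I|\ge2^{-m-2}$, while $|I\cap\{\phi\ne0\}|\le2\cdot4^{-m}$. Hence $\omega(I)\le C|I|^{1/2}$.
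* Suppose $I$ meets only $J_m$ and $|I|\le\delta^2$. The Lipschitz bound gives $\omega(I)\le\pi|I|^{1/2}$.
* Suppose $I$ meets only $J_m$ and $|I|>\delta^2$. By (3.10), $\delta\ge n^{-mn}(2n)^{-n-1}$, so $\log\log(1/|I|)\le mA_m+O(\log m)$. Lemma 3.1 gives
$$\omega(I)\log\log\frac1{|I|}\le\Big(\frac1m+2\beta\Big)\big(mA_m+O(\log m)\big)=A_m+o(1).$$

In the last case, $|I|\to0$ forces $m\to\infty$. Hence $\Lambda(\gamma)\le\lim A_m$. ∎

*Proof of Theorem 2.2* (i). Let $\mathcal O:=\{v_\theta:\pi-3\alpha<\theta<\pi-\alpha\}$ and $P:=\{\phi\ge\pi-4\alpha\}$. Fix $h\in L^1[0,1]$. Directions in $\mathcal O$ will control $h$ outside $P$, and directions in $F$ will then control it on $P$.

*Step 1.* Let $w\in\mathcal O$. Then $|w\cdot e^{ix}|\ge\sin\alpha$ for all $x\in[0,\pi-4\alpha]$. If an interval $I$ has an endpoint $s\notin P$, then $\min_I\phi$ lies in this range, so $w\cdot\tau_I\ne0$ by (3.12). Thus no other point of the arc has the same projection as $\gamma(s)$. By (2.1),
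$$\|R_wh\|_1\ge\sin\alpha\int_{P^c}|h|.\tag{3.13}$$

*Step 2.* Let $v\in F$. We claim that $v\cdot\gamma$ is injective on $P$. Take $s<t$ in $P$, and put $I=[s,t]$ and $x=\min_I\phi$. If $x=0$ or $x\ge\pi-4\alpha$, then $|v\cdot e^{ix}|\ge\sin\alpha$ by (3.9), so $v\cdot\tau_I\ne0$.

Otherwise $I$ lies in a block $J_m$, and $0<x<\min(\phi(s),\phi(t))$. Let $k=\lfloor x/\beta\rfloor$. By (3.11), the set $\{\phi_m>x\}$ is an open neighbourhood of $E_{k+1}$ of radius at most $\delta$. It contains $s$ and $t$, but not all of $I$. So $s$ and $t$ lie in the open $\delta$-neighbourhoods of two different components of $E_{k+1}$.

Consequently $I$ contains a point at distance at least $\delta$ from $E_{k+1}$, and $\phi\le k\beta$ at that point. Therefore $x=k\beta$, $k\ge1$, and $I\subset\{\phi_m\ge k\beta\}=E_k$. The two components of $E_{k+1}$ thus have the same parent, which forces $L_k=n$. The definition of $L_k$ and (3.12) give
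$$|v\cdot\tau_I|\ge\sin(4/m)-2/m>0.$$
This proves the claim.

Since $|v\cdot\tau|\ge\sin\alpha$ on $P$, we obtain
$$\|R_vh\|_1\ge\|R_v(h\mathbf 1_P)\|_1-\|h\mathbf 1_{P^c}\|_1\ge\sin\alpha\int_P|h|-\int_{P^c}|h|.$$
Together with (3.13), this gives
$$\|h\|_1\le\frac2{\sin^2\alpha}\big(\|R_wh\|_1+\|R_vh\|_1\big).$$
Lemma 2.1 (i) completes the proof. ∎

*Proof of Theorem 2.2* (ii). We work in the block $J_m$. Let $v=v_\theta$ with $\theta\in[0,\pi]$ and $\operatorname{dist}(\theta,\Theta)\ge10/m$. Up to sign, these directions cover any given compact subset of $\mathbb S^1\setminus F$ once $m$ is large.

*Step 1: the length of $E_n$.* If $L_k=1$, then every point of $[k\beta,(k+1)\beta]$ lies within $5/m$ of $\Theta$. Hence $\beta\cdot\#\{k:L_k=1\}\le A_m-\pi$. By (3.10),
$$\frac{|E_n|}{|E_0|}\ge\exp\Big(-\eta\sum_{k<n}\big(1+1/L_k\big)\Big)\ge e^{-mA_m-\eta}\ge\frac{m^2}{3n}.\tag{3.14}$$

*Step 2: the length of its projection.* Assume $\sin\theta>2/m$. We show that
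$$|v\cdot\gamma(E_n)|\le\frac{66}m|E_n|.\tag{3.15}$$
The restrictions of $\phi$ to the components of $E_k$ are translates of each other, with minimum $k\beta$. Let $z_k$ be the mean of $\tau$ over such a component. By (3.12), $|z_k-e^{ik\beta}|\le2/m$. Thus $v\cdot z_0<0$, whereas $v\cdot z_n=\sin\theta>0$.

The gaps fill a fraction at most $2\eta$ of their parent, so $|z_k-z_{k+1}|\le4\eta$. Hence $|v\cdot z_k|\le4\eta$ for some $k<n$. For this $k$ we have $|\sin(k\beta-\theta)|\le3/m$. So $k\beta$ lies within $5/m$ of $\theta+\pi\mathbb Z$, and therefore $L_k=n$.

Remove half a gap from each end of a component of $E_k$. What remains consists of $n$ consecutive cells, each made of a child and two half gaps. Each cell has length at most $\ell_k/n$. The function $\phi$ is the same on all cells up to translation, so $v\cdot\gamma$ has the same increment $\Delta$ across each of them. Moreover,
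$$n|\Delta|\le|v\cdot z_k|\,\ell_k+\eta\ell_{k+1}\le5\eta\ell_k.$$
The image of these cells under $v\cdot\gamma$ therefore has length at most $n|\Delta|+2\ell_k/n\le7\eta\ell_k$. Summing over the components of $E_k$ gives $|v\cdot\gamma(E_n)|\le7\eta|E_0|$. Now (3.15) follows from (3.14), since $\eta=\pi m/n$ and $21\pi<66$.

*Step 3: cancellation.* Write $\ell=\ell_n$, and list the components of $E_n$ as $[a_j,a_j+\ell]$, $1\le j\le M$. Put
$$h_j(t):=\sin(2\pi jMt/\ell)\,\mathbf 1_{[0,\ell]}(t),\qquad h:=\sum_{j=1}^Mh_j(\cdot-a_j).$$
Then $h$ is Lipschitz and $\|h\|_1=\frac2\pi|E_n|$. For $j\ne j'$, the product-to-sum formula shows that any translates of $h_j$ and $h_{j'}$ have inner product at most $\ell/(\pi M)$ in absolute value. Hence, for all $y_1,\dots,y_M\in\mathbb R$,
$$\Big\|\sum_jh_j(\cdot-y_j)\Big\|_2^2\le\frac{M\ell}2+\frac{M\ell}\pi\le|E_n|.$$

On $E_n$ we have $v\cdot\tau=\sin\theta$. If $\sin\theta\le2/m$, then $\|R_vh\|_1\le2\|h\|_1/m$. Otherwise $R_vh(y)$ is a sum of translates as above, evaluated at $y/\sin\theta$. So $\|R_vh\|_2^2\le|E_n|$, and $R_vh$ vanishes outside $v\cdot\gamma(E_n)$. The Cauchy–Schwarz inequality and (3.15) give $\|R_vh\|_1\le\sqrt{66/m}\,|E_n|$.

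Let $(\mu^m,\nu^m)$ be the pair associated with $h$ by Lemma 2.1 (ii). It does not depend on $v$. In both cases Lemma 2.1 (i) gives
$$\mathcal W_1(\mu^m_v,\nu^m_v)\le\frac C{\sqrt m}\,\mathcal W_1(\mu^m,\nu^m),\tag{3.16}$$
with $C$ independent of $m$ and $\theta$. ∎

### 3.3. Proof of Theorem 2.1 (ii), (iii) and Corollary 2.1

*Proof of Theorem 2.1* (ii) *and* (iii). Embed $\mathbb R^2$ in $\mathbb R^d$ as the span of $e_1,e_2$. Let $v'$ denote the planar component of $v\in\mathbb S^{d-1}$. For planar measures,
$$\mathcal W_1(\mu_v,\nu_v)=|v'|\,\mathcal W_1(\mu_{v'/|v'|},\nu_{v'/|v'|}),$$
where the right side is read as $0$ if $v'=0$.

For (ii), apply Theorem 2.2 with $F=\emptyset$. Then $\overline{\mathcal W}_1(\mu^m,\nu^m)/\mathcal W_1(\mu^m,\nu^m)\to0$.

For (iii), take $F=\{\pm e_1\}$ and $u=e_2$. Theorem 2.2 (i) gives the stated inequality. The ratio $\mathcal W_1(\mu_v^m,\nu_v^m)/\mathcal W_1(\mu^m,\nu^m)$ is at most $1$, and it tends to $0$ whenever $v\cdot e_2\ne0$. By dominated convergence, $\mathcal{SW}_1(\mu^m,\nu^m)/\mathcal W_1(\mu^m,\nu^m)\to0$.

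In both cases $\Lambda(\gamma)\le\pi$, and Theorem 2.1 (i) forces equality. ∎

*Proof of Corollary 2.1.* Assume (a), and suppose that $\mathcal{SW}_1^\lambda\ge c\,\mathcal W_1$ on $\mathcal P(K)$ with $c>0$. For $\mu\ne\nu$, the ratio $g(v):=\mathcal W_1(\mu_v,\nu_v)/\mathcal W_1(\mu,\nu)$ lies in $[0,1]$, so $\lambda[g\ge c/2]\ge c/2$. By absolute continuity, $\lambda'[g\ge c/2]\ge c'$ for some $c'>0$ independent of $\mu,\nu$. This proves (b).

If (a) fails, inner regularity provides a closed symmetric set $F$ with $\lambda[F]>0=\lambda'[F]$. Take an arc given by Theorem 2.2 for this $F$. Since $\lambda[\mathcal O]>0$, integrating part (i) over $\mathcal O\times F$ shows that $\mathcal{SW}_1^\lambda$ is strongly equivalent to $\mathcal W_1$ on $\Gamma$. Part (ii) and dominated convergence show that $\mathcal{SW}_1^{\lambda'}$ is not. ∎

**Remark 3.1.** Smooth nonlinear slices, as in [10], do not repair the example of Theorem 2.1 (ii). Let $\mathcal G$ be a family of real functions that is bounded in $C^{1,s}$, for some $s\in(0,1]$, on a ball containing $\Gamma$. On $\gamma(J_m)$, each $g\in\mathcal G$ is within $C|J_m|^{1+s}$ of a $C$-Lipschitz affine function. On the other hand, Lemma 2.1, (3.10) and $M\le n^n$ give
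$$\mathcal W_1(\mu^m,\nu^m)\ge c\,\ell_n/M^2\ge c\,|J_m|(2n)^{-3n}.$$
Since $|J_m|=n^{-mn}$, it follows from (3.16) that
$$\sup_{g\in\mathcal G}\frac{\mathcal W_1(\mu^m\circ g^{-1},\nu^m\circ g^{-1})}{\mathcal W_1(\mu^m,\nu^m)}\le\frac C{\sqrt m}+Cn^{-smn}(2n)^{3n}\longrightarrow0.$$

## Appendix

*Proof of Lemma 2.1.* We record two facts. First, every $c_\gamma$-Lipschitz function on $[0,1]$ has the form $f\circ\gamma$ with $f$ a $1$-Lipschitz function on $\mathbb R^d$, by McShane's extension theorem. Second, (2.1) implies that, for bounded Borel $g$,
$$\int_{\mathbb R}g(y)R_vh(y)\,dy=\int_0^1g(v\cdot\gamma)\,(v\cdot\tau)\,h\,dt.\tag{A.1}$$

(i) For Lipschitz $f$, Fubini's theorem gives
$$\int f\,d(\mu-\nu)=\int_0^1(f\circ\gamma)'\,h\,dt.$$
By Kantorovich duality, $\mathcal W_1(\mu,\nu)$ is the supremum of this expression over $1$-Lipschitz $f$. The upper bound follows from $|(f\circ\gamma)'|\le1$. The lower bound follows by choosing $(f\circ\gamma)'=c_\gamma\operatorname{sgn}h$.

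Next take $f(x)=\int_0^{v\cdot x}g$, with $g$ continuous and $|g|\le1$. The supremum over $g$ equals $\mathcal W_1(\mu_v,\nu_v)$ by duality, and equals $\|R_vh\|_1$ by (A.1).

(ii) Both $(h')_-$ and $(h')_+$ have integral $\|h'\|_1/2$. Normalize them to probability densities, and let $\mu$ and $\nu$ be their respective images under $\gamma$.

(iii) Taking $g(y)=e^{iry}$ in (A.1) gives $\int_0^1e^{i\xi\cdot\gamma}(\xi\cdot\tau)h\,dt=0$ for almost every $\xi\in\mathbb R^d$. By Fourier inversion, $\int_0^1(f\circ\gamma)'h\,dt=0$ for all $f\in C_c^\infty(\mathbb R^d)$, and hence for all smooth $f$.

If $f$ is Lipschitz and $f_j$ are its mollifications, then $(f_j\circ\gamma)'\to(f\circ\gamma)'$ in the weak* topology of $L^\infty$. The identity therefore holds for every Lipschitz $f$. Choosing $(f\circ\gamma)'=c_\gamma\operatorname{sgn}h$ gives $h=0$. ∎

## References

[1] J. Azzam. Semi-uniform domains and the $A_\infty$ property for harmonic measure. *Int. Math. Res. Not.*, 2021.

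[2] E. Bayraktar and G. Guo. Strong equivalence between metrics of Wasserstein type. *Electron. Commun. Probab.* 26, no. 13, 2021. arXiv:1912.08247.

[3] S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

[4] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

[5] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[6] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.

[7] N. Dunford and J. T. Schwartz. *Linear Operators, Part I*. Interscience, 1958.

[8] K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53, 1986.

[9] J. Kitagawa and A. Takatsu. Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874.

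[10] S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau and G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.

[11] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[12] S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. *J. Funct. Anal.*, 2025.

[13] J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. *Scale Space and Variational Methods in Computer Vision*, Springer, 2012.

[14] L. A. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[15] S. Semmes. Chord-arc surfaces with small constant, I. *Adv. Math.* 85, 1991.

[16] L. Slavin and V. Vasyunin. Sharp results in the integral-form John–Nirenberg inequality. *Trans. Amer. Math. Soc.* 363, 2011. arXiv:0709.4332.

[17] D. Stolyarov and P. Zatitskiy. Sharp transference principle for BMO and $A_p$. *J. Funct. Anal.* 281, 2021.

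[18] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
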